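# A note on the order needed to verify the coderivative rule for a bilevel program with a quadratic second-order cone lower level

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Sun proved an equality type coderivative rule for a second-order cone constrained lower level problem under nondegeneracy, strict complementarity and a calmness assumption. We keep the first two conditions and study how the rule can be verified when the lower level objective is a jointly convex quadratic and the constraint matrix is affine in the parameter.

Suppose that there is one cone, of dimension $p\ge4$, and that the rule predicts a Lipschitz-like solution mapping. Then the rule holds exactly when every solution of the linearized KKT system can be continued to order $4p$ for even $p$, or $4p-2$ for odd $p$. Both orders are best possible. If either restriction is dropped, the order needed can be exponential in the total cone dimension. For rational data and a rational KKT point, deciding the rule is equivalent to zero testing of algebraic power series. When the number of cones and a rank defect are bounded, it is equivalent to symbolic determinant identity testing.

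**MSC:** 90C31; 90C33; 49J53; 68Q17

**Keywords:** coderivative; second-order cone; calmness; Lipschitz-like property; bilevel programming

## 1 Introduction

Consider the *bilevel program*
$$\min f(x,y)\quad\text{s.t. } y\in S(x), \tag{1}$$
where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is smooth and $S(x)$ is the solution set of
$$\min_y\ \psi(x,y)\quad\text{s.t. } A(x)y+b\in\mathcal K. \tag{2}$$
Throughout, $\psi$ is a jointly convex quadratic function, $A(\cdot)$ is affine, and $\mathcal K=\mathcal K^{p_1}\times\dots\times\mathcal K^{p_k}\subseteq\mathbb R^p$ is a product of *second-order cones*
$$\mathcal K^q=\{z\in\mathbb R^q: z_0\ge0,\ z^TJz\ge0\},\qquad J=\operatorname{diag}(1,-1,\dots,-1).$$
The main case is $k=1$.

Optimality conditions for (1) are obtained from the coderivative of $S$. Mordukhovich and Outrata [1] estimated it from above. For $k=1$, Zhang, Li and Zhang [2] obtained equality under constraint nondegeneracy, strict complementarity and the calmness of two auxiliary mappings. Zhang, Wang and Sun [3] removed one of the two calmness assumptions. The other cannot be weakened, since it is equivalent to the equality (Proposition 2.1). The remaining question is how well it can be replaced by a finite test on the data.

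Among the available tests are first- and second-order sufficient conditions for calmness [4], conditions based on noncritical multipliers [5], and sufficient conditions for the Lipschitz-like property [6]. Under canonical perturbations, the Lipschitz-like property of the KKT mapping is equivalent to strong regularity [7], which forces uniqueness. In (2) the parameter need not provide those perturbations, and the difficult cases are the ones with nonunique solutions.

We use the natural higher-order test, which asks whether all solutions of the linearized KKT system can be continued to order $N$. For one cone of dimension $p\ge 4$, when the rule predicts that $S$ is Lipschitz-like, we find the exact order at which this test becomes conclusive. It does not depend on $n$ or $m$, but it does depend on the parity of $p$. We then give exponential lower bounds outside this case and identify the complexity of deciding the rule.

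Section 2 reduces the rule to the vanishing of an analytic mapping. Section 3 contains the sharp order, the lower bounds and the complexity results.

## 2 Preliminaries

We write $\nabla H$ for a Jacobian and $\operatorname{ord}g$ for the order of vanishing of an analytic germ at $0$. The limiting normal cone $N_\Xi$ and the coderivative $D^*$ are those of [8]. Thus $x^*\in D^*S(\bar x,\bar y)(y^*)$ means $(x^*,-y^*)\in N_{\operatorname{gph}S}(\bar x,\bar y)$.

A multifunction $S$ is *Lipschitz-like* at $(\bar x,\bar y)$ if $\operatorname{dist}(y,S(x'))\le C\|x-x'\|$ for all $x,x'$ near $\bar x$ and $y\in S(x)$ near $\bar y$. It is *calm* if this holds with $x'=\bar x$.

We take $\bar x=0$, $\bar y\in S(0)$ and $\bar z=A(0)\bar y+b$. With $\Gamma=\{(z,s)\in\mathcal K\times\mathcal K:z^Ts=0\}$, the KKT system of (2) in $\omega=(x,y,s)$ is
$$L(\omega):=\nabla_y\psi(x,y)-A(x)^Ts=0,\qquad (A(x)y+b,s)\in\Gamma. \tag{3}$$
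The multiplier used in [3] is $-s$. **The following two conditions are assumed throughout.**

- *Constraint nondegeneracy* (CNC): $\ker A(0)^T\cap\operatorname{span}N_{\mathcal K}(\bar z)=\{0\}$. This implies Slater's condition and the existence of a unique multiplier $\bar s$.
- *Strict complementarity* (SC): $-\bar s\in\operatorname{ri}N_{\mathcal K}(\bar z)$.

Put $\bar\omega=(0,\bar y,\bar s)$ and $Q=\nabla^2_{yy}\psi$. The rule in question is
$$D^*S(0,\bar y)(y^*)=\mathcal C(y^*)\quad\text{for all }y^*, \tag{4}$$
where
$$\begin{aligned}\mathcal C(y^*)=\{\nabla_xL(\bar\omega)^Tu+\nabla_x(A(x)\bar y)^Tw:\ &y^*+Qu+A(0)^Tw=0,\\ &w\in D^*N_{\mathcal K}(\bar z,-\bar s)(A(0)u)\}.\end{aligned}$$
For $k=1$, Theorem 3.1 of [3] derives (4) from the calmness at $(0,0,\bar\omega)$ of
$$P(\gamma,q)=\{\omega:L(\omega)+\gamma=0,\ (A(x)y+b,s)+q\in\Gamma\}.$$

By SC, near $(\bar z,\bar s)$ the set $\Gamma$ is the zero set of an analytic submersion $\Theta$. In each factor its equations are $s_i=0$ (interior case), or $z_i=0$ (vertex case), or
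$$s_i=\mu_iJz_i,\qquad z_i^TJz_i=0,\qquad\text{with }\mu_i=s_{i0}/z_{i0}>0$$
(boundary case). Differentiating, we see that a tangent vector $(\dot z,\dot s)$ to $\Gamma$ satisfies
$$-\dot z^T\dot s=\sum_{\text{boundary }i}\mu_i\Big\|\dot z_i-\frac{\dot z_{i0}}{z_{i0}}z_i\Big\|^2, \tag{5}$$
and that $\dot z=0$ implies $\dot s\in\operatorname{span}N_{\mathcal K}(z)$. Locally, (3) reads $H(\omega)=0$ with $H=(L,\Theta(A(x)y+b,s))$. Writing out the range of $\nabla H(\bar\omega)^T$ gives
$$\mathcal C(y^*)=\{x^*:(x^*,-y^*,0)\perp\ker\nabla H(\bar\omega)\}. \tag{6}$$

**Definition 2.1** The *defect* is $\kappa=\dim\mathcal C(0)$. For $N\ge1$, condition $(E_N)$ holds if for every $d\in\ker\nabla H(\bar\omega)$ there is a polynomial arc $\omega(\tau)=\bar\omega+\tau d+O(\tau^2)$ with $H(\omega(\tau))=O(\tau^{N+1})$. We let $\nu$ be the least $N$ for which $(E_N)$ fails, with $\nu=\infty$ if there is none.

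Thus $\kappa=0$ says that the right-hand side of (4) satisfies the Mordukhovich criterion for the Lipschitz-like property.

Split $H=(H_1,H_2)$, where $H_1$ is a maximal family of components with independent gradients at $\bar\omega$. Complete $H_1$ to local coordinates $(\theta,H_1)$ centered at $\bar\omega$. Let $g(\theta)$ be the restriction of $H_2$ to the manifold $W=\{H_1=0\}$. Then
$$g(0)=0,\qquad\nabla g(0)=0,\qquad\|g(\theta(\omega))\|\le C\|H(\omega)\|. \tag{7}$$

The link between calmness and $g\equiv0$ in the next proposition is an instance of the known equivalence of quadratic growth and the Morse–Bott property, applied to $\|H\|^2$; see [9].

**Proposition 2.1** *We have $\nu=\operatorname{ord}g$. The calmness of $P$, the rule (4) and the identity $g\equiv0$ are equivalent.*

*Proof* If $\operatorname{ord}g>N$, truncated arcs in $W$ give $(E_N)$. Otherwise, choose a direction on which the leading form of $g$ is nonzero. By (7), $(E_N)$ fails in that direction.

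Calmness of $P$ means that $\operatorname{dist}(\omega,H^{-1}(0))\le C\|H(\omega)\|$ near $\bar\omega$. This holds if $g\equiv0$, since $H_1$ is a submersion. Conversely, $\nabla g(0)=0$ gives $\|H(\omega)\|=o(1)\operatorname{dist}(\omega,H^{-1}(0))$ on $W$, so calmness forces $g\equiv0$.

By CNC, multipliers exist at all points of $\operatorname{gph}S$ near $(0,\bar y)$, and they are close to $\bar s$. Also by CNC, the projection $\omega\mapsto(x,y)$ is injective on $\ker\nabla H(\bar\omega)$. It therefore maps $W$ diffeomorphically onto a manifold $W'$, and maps $\{g=0\}$ onto a neighborhood of $(0,\bar y)$ in $\operatorname{gph}S$.

By (6), the rule says that $\operatorname{gph}S$ and $W'$ have the same normal cone at $(0,\bar y)$. This is clear if $g\equiv0$. Otherwise $(0,\bar y)$ is a boundary point of $\operatorname{gph}S$ relative to $W'$. After flattening $W'$, Exercise 6.19 of [8] yields a normal vector to $\operatorname{gph}S$ that is not normal to $W'$. $\square$

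Convexity gives a convenient choice of $H_1$. Let
$$V=\{d\in\ker Q:(A(0)d)_i\in\mathbb R\bar z_i\text{ whenever }\bar s_i\neq0\}.$$
Choose linear coordinates $y-\bar y=(y',t)$ with $V=\{y'=0\}$, and split $L=(L',L'')$ accordingly.

**Proposition 2.2** *Near $\bar\omega$, the equations $L'=0$, $\Theta=0$ have a unique solution $(y(x,t),s(x,t))$, which is analytic. Let $h(x,t)$ be the value of $L''$ there. Then $\kappa=\operatorname{rank}\nabla h(0)$, and one may take $g=h$ if $\kappa=0$. Moreover, $S$ is Lipschitz-like at $(0,\bar y)$ if and only if $h\equiv0$, that is, if and only if $\kappa=0$ and (4) holds.*

*Proof* Let $(\dot y,\dot s)$ solve the linearized equations with $\dot x=0$ and $\dot t=0$. Then $\dot y^TQ\dot y-\dot z^T\dot s=0$. By (5), $\dot y\in V$, so $\dot y=0$. Hence $\dot s\in\operatorname{span}N_{\mathcal K}(\bar z)$, which is orthogonal to $A(0)V$. Together with the linearization of $L'=0$, this gives $A(0)^T\dot s=0$, and so $\dot s=0$. The implicit function theorem now applies.

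The points $(0,\bar y+d,\bar s)$ with small $d\in V$ solve (3). Thus $h(0,t)=0$, and (6) gives the formula for $\kappa$.

If $h\equiv0$, then $y(x,t)$ parametrizes $S(x)$ locally, so $S$ is Lipschitz-like. Conversely, suppose that $S$ is Lipschitz-like. Take a small simplex in $\bar y+V$ with $\bar y$ in its interior relative to $\bar y+V$. For small $x$, the convex set $S(x)$ contains points close to all its vertices. The $t$-coordinates of their convex hull cover a fixed neighborhood of $0$. Hence $h\equiv0$. $\square$

## 3 Main results

Let $\mathcal O$ be the ring of convergent real power series in $\tau$. A matrix over $\mathcal O$ that is injective at $\tau=0$ has a left inverse over $\mathcal O$. We begin with a version of the classical column reduction of polynomial matrices; compare [10].

**Lemma 3.1** *Let $A_2(\tau)$ be a $p\times m'$ matrix with affine entries, and let $c_2\in\mathbb R^{m'}$. There are integers $0\le a\le\rho$, a $p\times\rho$ matrix $B(\tau)$ with affine entries, a vector $c\in\mathbb R^\rho$ and matrices $R,T$ over $\mathcal O$ such that*
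$$A_2=BR,\qquad c_2=R^Tc,\qquad RT=\tau^aI.$$
*In addition, $\binom{B(0)}{c^T}$ is injective and the first $a$ columns of $B$ are constant. Either $c=0$, or $a<\rho$ and $c$ is the last unit vector.*

*Proof* Start with columns of $\binom{A_2}{c_2^T}$ that form a basis $\binom B{c^T}$ of its column space over $\mathbb R(\tau)$, and put $a=0$. We maintain two properties. First, $a$ columns are *marked*, and these are constant with last entry zero. Second, $\tau^a$ times each column is a polynomial combination of the original columns.

Suppose that $v\ne0$ lies in the kernel at $\tau=0$. The marked columns are independent, so $v$ involves an unmarked column. Replace that column by the constant vector $\tau^{-1}\binom B{c^T}v$, mark it, and increase $a$. We still have a basis with both properties.

After at most $\rho$ steps the matrix is injective at $0$. Its left inverse gives $R$, and the second property gives $T$. Constant operations on the unmarked columns normalize $c$. $\square$

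Set
$$\ell=\begin{cases}2p,&p\text{ even},\\2p-1,&p\text{ odd}.\end{cases}$$

**Theorem 3.1** *Assume CNC and SC, and let $k=1$.*

*(a) If $p\ge2$ and $\kappa=0$, then (4) holds if and only if $(E_{2\ell})$ holds. Consequently, for $p\ge 2$, the mapping $S$ is Lipschitz-like at $(0,\bar y)$ if and only if $\kappa=0$ and $(E_{2\ell})$ holds.*

*(b) For every $p\ge4$ there is an instance with $n=1$ and $\kappa=0$ in which $(E_{2\ell-1})$ holds and (4) fails.*

*Proof of (a)* By Propositions 2.1 and 2.2, we must show that $\operatorname{ord}h>2\ell$ implies $h\equiv0$. Fix $\xi\in\mathbb R^n$ and put $x=\tau\xi$. It suffices to show that $h(\tau\xi,t)\equiv0$.

Choose coordinates $y=(u,v)$ in which $Q=\operatorname{diag}(I,0)$ and $t$ is a subvector of $v-\bar v$. Write $A=(A_1,A_2)$. Then
$$L=(u+c_1-A_1^Ts,\ c_2-A_2^Ts),$$
where $c_1$ is affine in $\tau$. The vector $c_2$ is constant because $\psi$ is jointly convex. In the interior case $s=0$, so $h$ is constant and hence zero. We exclude this case from now on.

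*Step 1: reduction of the matrix.* Let $u,v,z,s$ denote the solution of Proposition 2.2 at $(\tau\xi,0)$, and let $D=\nabla_tv(\tau\xi,0)$. The matrix $G=A_1A_1^T$ and the vector $\beta=b-A_1c_1$ have degree at most two in $\tau$, and
$$z=Gs+\beta+A_2v,\qquad c_2-A_2^Ts=O(\tau^{2\ell+1}). \tag{8}$$

Differentiate $L=(0,h)$ in one coordinate of $t$ and multiply by the corresponding derivative $\dot y$. This gives $\|\dot u\|^2-\dot z^T\dot s=O(\tau^{2\ell})$. By (5),
$$A_2D=z\chi^T+O(\tau^\ell) \tag{9}$$
for a vector $\chi$ over $\mathcal O$. This includes the vertex case, where $z=\dot z=0$.

Apply Lemma 3.1. Multiplying the second relation in (8) by $\tau^{-a}T^T$ gives
$$c-B^Ts=O(\tau^{2\ell+1-a}). \tag{10}$$
Since $a\le\rho\le p+1$, we get $c=B(0)^T\bar s$. Hence $B(0)$ is itself injective, and $a\le\rho\le p<\ell$. Put $X=RD$, so that $BX=z\chi^T+O(\tau^\ell)$.

Suppose first that $X=O(\tau^{a+1})$, as always happens in the vertex case. Then $\hat D=D-\tau^{-a}TX$ satisfies $R\hat D=0$ and $\hat D(0)=D(0)$. Multiply the identity
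$$c_2-A_2^Ts(\tau\xi,t)=(0,h(\tau\xi,t))$$
by $\hat D^T$. The left side vanishes, and the $t$-rows of $\hat D(0)$ form the identity matrix. Thus $h(\tau\xi,t)\equiv0$.

Otherwise we are in the boundary case, so $s=\mu Jz$. Some column of $X$ has order at most $a$, and the corresponding entry of $\chi$ has the same order. Dividing by that entry gives $z=Bw+O(\tau^{\ell-a})$ with $w$ over $\mathcal O$.

Let $e=\|c\|\in\{0,1\}$, and let $B_0$ consist of the first $\rho_0=\rho-e$ columns of $B$. From (10) and $s^Tz=0$ we obtain $c^Tw=O(\tau^{\ell-a})$. We may therefore discard the last entry of $w$ if $e=1$, and obtain
$$z=B_0w+\varepsilon,\qquad\varepsilon=O(\tau^{\ell-a}),\qquad B_0^TJz=O(\tau^{2\ell+1-a}). \tag{11}$$

*Step 2: a polynomial curve on the boundary of the cone.* Put $M=B_0^TJB_0$. By (11) and $z^TJz=0$,
$$Mw=O(\tau^{\ell-a}),\qquad w^TMw=2z^TJB_0w+\varepsilon^TJ\varepsilon=O(\tau^{2\ell-2a}).$$
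Since $w(0)\neq0$, we can complete $w$ to a basis over $\mathcal O$. In this basis we see that $\det M=O(\tau^{2\ell-2a})$. But $\det M$ is a polynomial of degree at most $2(\rho_0-a)$, so it is zero.

The range of $B_0(0)$ lies in $\bar s^\perp$, on which $J$ is negative semidefinite with null space $\mathbb R\bar z$. Therefore $\ker M(0)=\mathbb Rw(0)$, and $M$ has corank one over $\mathbb R(\tau)$. Let $\hat w$ be a polynomial kernel vector with coprime entries. By symmetry,
$$\operatorname{adj}M=\varphi\,\hat w\hat w^T$$
for a nonzero rational function $\varphi$, which is a polynomial by coprimality.

Put $d_i=0$ for $i\le a$ and $d_i=1$ otherwise. The $i$th diagonal entry of $\operatorname{adj}M$ has degree at most $2(\rho_0-a-d_i)$. Hence $\deg\hat w_i\le\rho_0-a-d_i$, and $\zeta=B_0\hat w$ has degree at most $\rho_0$.

The vector $\zeta(0)$ is a nonzero multiple of $\bar z$. Divide $\zeta$ and $\hat w$ by the greatest common divisor of the entries of $\zeta$, scaled so that afterwards $J\zeta(0)=\bar s$. The entries of $\hat w$ remain in $\mathcal O$. We have
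$$B_0^TJ\zeta=0,\qquad\zeta_0^2=\zeta_1^2+\dots+\zeta_{p-1}^2.$$
By the second identity, $\deg\zeta_0=\deg\zeta$ and $\zeta_0$ has no real root. Thus
$$d:=\deg\zeta\ \text{ is even},\qquad d\le\rho_0. \tag{12}$$

Both $z$ and $\zeta$ lie on the boundary of $\mathcal K^p$ for small $\tau$. By (11),
$$\tfrac12z_0\zeta_0\|z/z_0-\zeta/\zeta_0\|^2=z^TJ\zeta=O(\tau^{2\ell+1-a}).$$
Put $\ell'=\lceil\ell+(1-a)/2\rceil$, $\alpha=z_0/\zeta_0$ and $\eta=\mu\alpha$. Then $\eta(0)=1$ and
$$z=\alpha\zeta+O(\tau^{\ell'}),\qquad s=\eta J\zeta+O(\tau^{\ell'}),\qquad\ell'>\max\{\ell-a,a\}. \tag{13}$$

*Step 3: the degree count.* If $e=1$, append a zero to $\hat w$, so that $\zeta=B\hat w$ in both cases. We have $B^TJ\zeta=\sigma c$ for a polynomial $\sigma$ of degree at most $d+1$, with $\sigma=0$ if $e=0$. Define
$$Y=\begin{pmatrix}B&GJ\zeta&\beta\\0&\sigma&-e\end{pmatrix}.$$
By (8), (10) and (13),
$$Y\,(Rv-\alpha\hat w,\ \eta,\ 1)=O(\tau^{\ell'}). \tag{14}$$

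The first $\rho+1$ columns of $Y(0)$ are independent. If $e=1$, this follows from $\sigma(0)=1$. If $e=0$, then $B(0)^T\bar s=0$ and $A_2(0)^T\bar s=0$. CNC then gives $\bar s^TG(0)\bar s>0$, so $G(0)\bar s$ is outside the range of $B(0)$.

Suppose that $Y$ has a nonzero minor of size $\rho+2$. Counting nonzero rows gives $\rho+2\le p+e$, that is, $\rho_0\le p-2$. By (12), $d$ is an even number not exceeding $p-2$, and so
$$p+d+2\le\ell.$$
If the minor avoids the last row, then $\rho\le p-2$ and its degree is at most $(\rho-a)+d+4$. If it uses the last row, then $\rho\le p-1$ and its degree is at most $(\rho-a)+d+3$. In either case its degree is at most $\ell-a<\ell'$. By (14) it is $O(\tau^{\ell'})$, a contradiction.

Hence $Y$ has rank $\rho+1$. Applying a left inverse of its first $\rho+1$ columns to (14), we obtain an exact kernel vector $(v^\circ,\eta^*,1)$ over $\mathcal O$. It differs from the vector in (14) by $O(\tau^{\ell'})$.

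*Step 4: exact solutions.* Put
$$s^*=\eta^*J\zeta,\qquad u^*=A_1^Ts^*-c_1,$$
$$v^*=v+\tau^{-a}T(v^\circ+\alpha\hat w-Rv),\qquad\hat D=D+\tau^{-a}T(\alpha\hat w\chi^T-X).$$
Both expressions in parentheses are $O(\tau^{a+1})$, by Step 3, (9) and (13). Thus $s^*,u^*,v^*,\hat D$ are analytic and agree with $s,u,v,D$ at $\tau=0$. The kernel relation and $RT=\tau^aI$ give
$$A_2^Ts^*=c_2,\qquad A_1u^*+A_2(v^*+\hat Dt')+b=\alpha(1+\chi^Tt')\zeta.$$
So $(\tau\xi,(u^*,v^*+\hat Dt'),s^*)$ solves (3) for all small $(\tau,t')$. The coordinates $(\tau,t)$ of these points fill a neighborhood of $0$. Therefore $h(\tau\xi,t)\equiv0$. $\square$

Part (b) is proved by the following example.

**Example 3.1** Write $p=2q+1+j$ with $q\ge1$ and $j\in\{1,2\}$, so that $\ell=4q+3+j$. For $x\in\mathbb R$, let $\mathbf n_1(x)\in\mathbb R^{2q+1}$ have first entry $\sqrt q\,(1+x^2)^q$, followed by the real and imaginary parts of
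$$(1+\mathrm ix)^{2l}(1+x^2)^{q-l},\qquad l=1,\dots,q.$$
Then $\mathbf n_1^TJ\mathbf n_1=0$. The substitution $x=\tan(\vartheta/2)$ shows that these entries form a basis of the polynomials of degree at most $2q$. Let $\mathbf n_2=1$ if $j=1$, and $\mathbf n_2=(1,x)$ if $j=2$.

The lower level variables are $u_0,\dots,u_{2q+1},\tilde u\in\mathbb R$ and $v\in\mathbb R^{p-2}$. The objective is
$$\psi=\tfrac12\sum_{i=0}^{2q+1}u_i^2+\tfrac12(\tilde u-x)^2.$$
Choose $z=A(x)y+b=(z^1,z^2)\in\mathbb R^{2q+1}\times\mathbb R^j$ so that
$$\mathbf n_1^Tz^1=\sum_{i=0}^{2q+1}x^iu_i-1,\qquad\mathbf n_2^Tz^2=x^{j-1}(u_0-1+x\tilde u), \tag{15}$$
and so that the columns belonging to $v$ form a basis of $\mathbf n_1^\perp\times\mathbf n_2^\perp$.

This can be done with $A$ affine and $b$ constant. Indeed, up to a constant change of basis, each $\mathbf n_i$ has the form $(1,x,\dots,x^l)$. Its orthogonal complement has the affine basis $xe_0-e_1,\dots,xe_{l-1}-e_l$. Its products with constant and affine vectors give all polynomials of degree at most $l$ and $l+1$, respectively.

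We solve all the KKT equations of the boundary case except $z^TJz=0$. The equation $L=0$ says that $s=(\eta_1\mathbf n_1,\eta_2\mathbf n_2)$ and
$$u_0=\eta_1+\eta_2x^{j-1},\qquad u_i=\eta_1x^i\ \ (i\ge1),\qquad\tilde u=x+\eta_2x^j.$$
For $\mu$ near $1$, put $z=\mu^{-1}Js$. There is a corresponding $v$, necessarily unique, exactly when (15) holds. Let $\Sigma=\sum_{i=0}^{2q+1}x^{2i}$. Since $1-(1-x^2)\Sigma=x^{4q+4}$, system (15) becomes
$$\eta_1=\frac{1-\eta_2x^{j-1}}\Sigma,\qquad\eta_2\Big[\frac{\|\mathbf n_2\|^2}\mu+x^{2j-2}\Big(1+x^2-\frac1\Sigma\Big)\Big]=-\frac{x^\ell}\Sigma.$$
This defines an analytic family $\omega(x,\mu)$. Its only residual is
$$z^TJz=-\mu^{-2}\eta_2^2\|\mathbf n_2\|^2=-x^{2\ell}(1+O(x)). \tag{16}$$

Take $\bar\omega=\omega(0,1)$. Here $\bar z$ and $\bar s$ are nonzero boundary points, and $A(0)^T\bar s\ne0$ because $\bar u_0=1$. So CNC and SC hold. The space $V$ is the line along which $y$ moves when $x=0$ and $\mu$ varies. Hence $(x,\mu)\mapsto(x,t)$ is a local diffeomorphism.

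Since $\|h\|\le C\|H\|$, (16) gives $h=O(x^{2\ell})$. Thus $\kappa=0$ and $(E_{2\ell-1})$ holds. On the other hand, every KKT point near $\bar\omega$ belongs to the family, and (16) forces it to have $x=0$. So $h\not\equiv0$ and (4) fails. $\square$

We next show that both restrictions, $\kappa=0$ and $k=1$, are essential. Two constructions are needed. The first uses the path representation of polynomials from [11].

**Lemma 3.2** *Let $Z(x)$ be a strictly lower triangular $q\times q$ matrix of linear forms, and let $U$ be a constant matrix with $Ue_1=0$. The problem*
$$\min_{y_0,w,t}\ 2y_0+w_1\quad\text{s.t. }\big(y_0,\ (I-Z(x))^Tw-U^Tt\big)\in\mathcal K^{q+1}$$
*satisfies CNC and SC at the origin, and $h(x,t)=U(I-Z(x))^{-1}e_1$.*

*Proof* The matrix $A(0)$ is onto, and its kernel $V$ is parametrized by $t$. Stationarity in $(y_0,w)$ gives $s=(2,(I-Z(x))^{-1}e_1)$, which is interior at $x=0$. The remaining part of $L$ is $U(I-Z(x))^{-1}e_1$, and it vanishes at $x=0$. $\square$

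The second construction uses the usual perspective representation of a convex hull; see [12]. Let $l_1,\dots,l_q$ be linear forms in $(X,w)\in\mathbb R^n\times\mathbb R^q$, among which are $X_1,\dots,X_n$. Let $w(X)$ be the analytic solution of
$$w_i=l_i(X,w)^2\quad(i=1,\dots,q),\qquad w(0)=0. \tag{17}$$

**Lemma 3.3** *For each system (17) there is an instance of (2) with constant $A$ and $\mathcal K=(\mathcal K^3)^{2q}$ that satisfies CNC and SC, with $\kappa=0$ and $\nu=\operatorname{ord}w_q$.*

*Proof* In the variables $y=(x^+,x^-,w^+,w^-,t)$, minimize
$$\sum_\pm\Big(2\sum_iw_i^\pm\pm w_q^\pm\Big)+\tfrac12\|x^++x^--x\|^2$$
subject to
$$\big(1\pm t+w_i^\pm,\ 1\pm t-w_i^\pm,\ 2l_i(x^\pm,w^\pm)\big)\in\mathcal K^3,\qquad i=1,\dots,q.$$
Locally, the constraints read $(1\pm t)w_i^\pm\ge l_i(x^\pm,w^\pm)^2$. At the origin their gradients are the unit vectors of the $w_i^\pm$, and the multipliers are positive. So CNC and SC hold, and $V$ is the $t$-axis.

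All constraints are active at $y(x,t)$. Hence $w^\pm=(1\pm t)w(X^\pm)$ with $X^\pm=x^\pm/(1\pm t)$. The functions $\varphi^\pm=2\sum_iw_i\pm w_q$ have positive definite Hessians at $0$. On the manifold of active constraints, the objective is
$$\sum_\pm(1\pm t)\varphi^\pm(X^\pm)+\tfrac12\|x^++x^--x\|^2.$$
At $y(x,t)$ its derivatives in $x^\pm$ vanish, and its derivative in $t$ is $h$. With $\eta=x-x^+-x^-$, this gives $\nabla\varphi^\pm(X^\pm)=\eta$ and
$$h=[\varphi^+(X^+)-\eta^TX^+]-[\varphi^-(X^-)-\eta^TX^-].$$
Each $X^\pm$ minimizes its own bracket on a fixed neighborhood of $0$. Therefore
$$2w_q(X^+)\le h\le2w_q(X^-).$$
Since $x=\eta+\sum_\pm(1\pm t)(\nabla\varphi^\pm)^{-1}(\eta)$, both maps $(x,t)\mapsto(X^\pm,t)$ are local diffeomorphisms. The two inequalities thus give $\operatorname{ord}h=\operatorname{ord}w_q\ge2$, which also shows that $\kappa=0$. $\square$

**Theorem 3.2** *Among instances satisfying CNC and SC, the following hold.*

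*(a) For all integers $\kappa\ge0$ and $d\ge2$ there is one with defect $\kappa$, linear $\psi$, a single cone of dimension $(\kappa+1)d+2$, and $\nu=d^{\kappa+1}$.*

*(b) For every $q\ge1$ there is one with $n=1$, $\kappa=0$, constant $A$, $\mathcal K=(\mathcal K^3)^{2q}$, and $\nu=2^q$.*

*(c) If $\nu<\infty$, then $\nu\le(C(m+p))^{\kappa+2k+1}$, where $C$ is an absolute constant.*

*Proof* (a) Take $n=\kappa+1$ in Lemma 3.2. Choose $Z$ so that $(I-Z(x))^{-1}e_1$ lists $1$ and the monomials $x_i^l$, $1\le l\le d$. Choose $U$ so that
$$h=(x_2-x_1^d,\ \dots,\ x_n-x_{n-1}^d,\ x_n^d).$$
Chains of this kind are familiar from the effective Nullstellensatz [13]. Here $\operatorname{rank}\nabla h(0)=n-1$ and $g=x_1^{d^n}$.

(b) Apply Lemma 3.3 with $l_1=X$ and $l_{i+1}=w_i$.

(c) Treat the $\mu_i$ as additional unknowns, so that the KKT equations are polynomials of degree at most four. For fixed $(x,\mu)$, all but at most $k$ of them are linear in $(y,s)$. Translate the reference point to $0$.

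In the Jacobian, delete the $x$-columns, the $\mu$-columns and the exceptional rows. This lowers the rank by at most $\kappa+2k$. Take a maximal nonsingular submatrix of what remains. Extend it, by $j\le\kappa+2k$ rows and columns, to a maximal nonsingular submatrix of the full Jacobian. Let $w\in\mathbb R^j$ be the added variables, and let $\theta$ be the variables outside the extended submatrix.

The equations of the first submatrix form a linear system in its variables. Solve it by Cramer's rule and substitute. The $j$ added equations become $\Phi(\theta,w)=0$, with $\nabla_w\Phi(0)$ nonsingular. The sum of squares of all remaining equations becomes a function $\Xi(\theta,w)$. These are rational functions, regular at $0$, whose numerators have degree at most $\Delta=C(m+p)$. If $w(\theta)$ solves $\Phi=0$, then
$$\|g(\theta)\|^2=\Xi(\theta,w(\theta)). \tag{18}$$

Restrict $\theta$ to a line on which $g$ has order $\nu$. The origin is then an isolated common zero, of multiplicity $2\nu$, of the $j+1$ numerators in $\mathbb C^{j+1}$. Bézout's inequality gives $2\nu\le\Delta^{j+1}$. $\square$

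Finally, we turn to the cost of deciding (4) by any method. We compare three problems.

- **RULE:** given rational data and a rational KKT point satisfying CNC and SC, decide whether (4) holds.
- **SDIT** (Edmonds' problem): given a square matrix of rational affine forms, decide whether its determinant vanishes identically.
- **EqAlg** [14]: given a system $w=\Psi(X,w)$ of integer polynomials with no constant terms and no terms of the form $\text{const}\cdot w_i$, decide whether the first component of the power series solution with $w(0)=0$ vanishes identically.

SDIT belongs to coRP, and derandomizing it would imply circuit lower bounds [15]. EqAlg generalizes identity testing for arithmetic circuits and belongs to $\mathrm{coRP}^{\mathrm{PP}}$ [14].

**Theorem 3.3** *The following equivalences hold under polynomial-time many-one reductions.*

*(a) RULE is equivalent to EqAlg. So is its restriction to $k=1$ and linear $\psi$. So is its restriction to $\kappa=0$, constant $A$ and three-dimensional cones.*

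*(b) For each fixed $r\ge1$, the restriction of RULE to $k+\kappa\le r$ is equivalent to SDIT.*

*Proof* (a) Use the polynomial form of the KKT equations, translated to $0$. Split the variables as $(\theta,w)$ with $\nabla_wH_1(0)$ nonsingular. The system
$$w_0=\|H_2(\theta,w)\|^2,\qquad w=w-\nabla_wH_1(0)^{-1}H_1(\theta,w)$$
has the form required in EqAlg, except that its coefficients are rational. Its first component is $\|g\|^2$. If $\delta$ is a common denominator, scaling $\theta$ by $\delta^2$ and $(w_0,w)$ by $\delta$ makes the coefficients integral.

Conversely, take an instance of EqAlg. Compute its nonlinear monomials by repeated squaring and the identity $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$, with a new unknown for each square. Every original unknown is then a linear form in $X$ and the new unknowns, and can be eliminated. Add unknowns for the $X_i^2$ and, last, for the square of the tested component. We obtain a system (17), and the question is whether $w_q\equiv0$.

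Lemma 3.3 reduces this question to the second restriction of RULE. For the first restriction, use Lemma 3.2 with $x=(X,w)$. Let $(I-Z(x))^{-1}e_1$ list the monomials of degree at most two, and take
$$h=(w_1-l_1^2,\ \dots,\ w_q-l_q^2,\ l_q^2).$$
Then $g=w_q(X)$.

(b) An *algebraic branching program* is an acyclic graph with affine edge labels. It computes the sum, over all paths from its source to its sink, of the products of the labels. In polynomial time, such a program can be converted into a symbolic determinant [11], and a symbolic determinant into a layered program [16].

Given an instance of SDIT, take a layered program for it with at least two layers of edges, and homogenize the labels with a new variable. Apply Lemma 3.2 with $Z$ its adjacency matrix and $U$ the row selecting the sink. Then $k=1$ and $\kappa=0$, and $h\equiv0$ exactly when the determinant vanishes.

For the converse, use (18), where now $j\le2r$. By the proof of Theorem 3.2(c), it suffices to test the Taylor polynomial of (18) of degree $N=\Delta^{j+1}$. Put $\Psi=w-\nabla_w\Phi(0)^{-1}\Phi$, so that $\Psi(0)=0$ and $\nabla_w\Psi(0)=0$. The Lagrange–Yuzhakov formula [17] states that
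$$\Xi(\theta,w(\theta))=\sum_{\alpha\in\mathbb N^j}[w^\alpha]\Big(\Xi\,\Psi^\alpha\det(I-\nabla_w\Psi)\Big),$$
where $[w^\alpha]$ extracts a coefficient. The use of such formulas to bound the complexity of power series roots follows [18].

Give $\theta$ weight two and $w$ weight one. Every monomial of $\Psi$ has weight at least two, so only $|\alpha|\le2N$ contribute to the Taylor polynomial. We may therefore replace $\Xi$ and $\Psi$ by polynomials that agree with them through degree $3N+1$. Truncating the Neumann series for the eliminated linear system gives such polynomials, with branching programs of polynomial size.

Sums and products add the sizes of programs. A partial derivative, a coefficient extraction in one variable, or a degree truncation multiplies the size by a polynomial factor. Since $j$ is bounded, there are polynomially many $\alpha$, and only boundedly many operations of the latter kind are nested. We thus construct a program of polynomial size for the Taylor polynomial, and hence an instance of SDIT. $\square$

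**Remark 3.1** The defect is computable by linear algebra. By Proposition 2.2, deciding the Lipschitz-like property at a rational KKT point satisfying CNC and SC is therefore equivalent to SDIT when $k$ is bounded, and to EqAlg in general.

**Remark 3.2** Even when (4) holds, it yields only a necessary optimality condition for (1), contrary to the sufficiency assertion in Theorem 3.2 of [3]. Minimize $y$ subject to $(1+x)y-1\ge0$ in the lower level, and take $f=-x-y$. At $(0,1)$, CNC and SC hold and $V=\{0\}$, so $P$ is calm. On the graph of $S$ we have $f=-1-x^2/(1+x)$. The point is thus stationary, but it is a strict local maximizer.

## 4 Conclusion

For a jointly convex quadratic objective and an affine constraint matrix, under CNC and SC, the calmness assumption left in [3] is equivalent to the coderivative rule. With one cone of dimension $p\ge4$ and zero defect, the exact order needed to verify it is $4p$ for even $p$ and $4p-2$ for odd $p$. The order can grow exponentially with the defect or with the number of cones. We have not determined its exact value in those cases, or for $p\le3$.
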